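# On approximating fixed points of multivalued nonexpansive mappings without the endpoint condition: a dichotomy for methods based on Nadler's selection rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for a multivalued nonexpansive mapping $T$ usually assume that $Tx=\{x\}$ at every fixed point $x$. We ask whether any iterative method can do without this endpoint condition. We consider all deterministic methods that receive one point of $Tx$ at a time, selected by Nadler's rule. We require strong convergence to a fixed point for every compact-valued $T$, whenever the selected points stay in the unit ball. In $L^p(\mu)$, $1<p<\infty$, such a method exists if and only if $p=2$ or the dimension is at most two. In particular, none exists in $\ell_p^3$ or $\ell_p$ for $p\ne2$, although the explicit method of Xu and Muglia converges there under the endpoint condition. For a uniformly convex space $X$, such a method exists in $X\oplus_2\mathbb R$ if and only if $X$ is a Hilbert space.

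**Mathematics Subject Classification.** 47H04, 47H09, 47J25, 46B20.

**Keywords.** Multivalued nonexpansive mapping, endpoint condition, iterative method, barycenter, norm-one projection, variational inequality.

## 1. Introduction

This paper deals with the approximation of fixed points of multivalued nonexpansive mappings. Let $X\neq\{0\}$ be a real Banach space with closed unit ball $B$. Let $K(X)$ be the family of its nonempty compact subsets, and let $H$ be the Hausdorff metric. A mapping $T:X\to K(X)$ is nonexpansive if
$$H(Tx,Tx')\le\|x-x'\|,\qquad x,x'\in X .$$
Its fixed point set is $Fix(T)=\{x:x\in Tx\}$. It satisfies the *endpoint condition* if $Tx=\{x\}$ for all $x\in Fix(T)$.

The existence theorems of Lami Dozo [9] and Lim [10] do not need the endpoint condition, but approximation theorems have relied on it heavily. Pietramala [18] showed that Browder's convergence theorem [4] fails for multivalued mappings in the Euclidean plane. Convergence was recovered under assumptions on the fixed points by López Acedo and Xu [11] and by Jung [7], who asked whether the endpoint condition could be dropped. Shahzad and Zegeye [19] replaced it by nonexpansiveness of the nearest-point mapping associated with $T$. Xu, Alghamdi and Shahzad [23] gave examples of Mann iterations that diverge without it.

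Our starting point is the following result on variational inequalities over $Fix(T)$.

**Theorem 1.1** (Xu and Muglia [24, Theorem 3.7]). *Suppose that $X$ is reflexive and has a weakly sequentially continuous duality map for some gauge. Let $T:X\to K(X)$ be nonexpansive, have a fixed point, and satisfy the endpoint condition. Let $D:X\to X$ be $\eta$-strongly accretive and $\kappa$-strictly pseudocontractive, where $\eta,\kappa\in(0,1)$ and $\eta+\kappa>1$. Let $\mu_n\in(0,1]$ and $0\le\lambda_n\le a<1$ satisfy $\mu_n\to0$, $\sum\mu_n=\infty$ and $|\lambda_n-\lambda_{n-1}|+|\mu_n-\mu_{n-1}|=o(\mu_n)$. If*
$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)(y_n-\mu_nDy_n),\qquad y_n\in Tx_n,\qquad \|y_n-y_{n-1}\|\le H(Tx_n,Tx_{n-1}),$$
*then $(x_n)$ converges strongly to the point $x^*\in Fix(T)$ such that $\langle Dx^*,J(x-x^*)\rangle\ge0$ for all $x\in Fix(T)$. Here $J$ is the normalized duality map.*

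Xu and Muglia call the endpoint condition essential. The examples cited above, however, concern particular schemes. They leave open whether a better scheme could at least find a fixed point, that is, a feasible point of the variational inequality. To decide this, we keep the selection rule of Theorem 1.1, which goes back to Nadler [16], and leave everything else free.

**Definition 1.2.** A *method* in $X$ is a deterministic procedure of the following form. At step $n=0,1,\dots$ it uses $y_0,\dots,y_{n-1}$ to choose a point $x_n\in X$ and, optionally, an index $k(n)<n$. It then receives a point $y_n$ and outputs a point $z_n\in X$. These sequences form a *run for $T$* if $y_n\in Tx_n$ for all $n$ and
$$\|y_n-y_{k(n)}\|\le H(Tx_n,Tx_{k(n)}) \tag{1.1}$$
whenever $k(n)$ is specified. The method is *convergent* if, for every nonexpansive $T:X\to K(X)$ and every run for $T$ with all $y_n\in B$, the sequence $(z_n)$ converges strongly to a fixed point of $T$.

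No continuity or computability is required of a method. It may remember its whole history, return to earlier points, and output points at which $T$ is never evaluated. The definition covers explicit Mann, Ishikawa, Halpern, viscosity and inertial schemes whose selections are arbitrary or subject to (1.1). It does not cover procedures that use the whole set $Tx$, for instance to compute nearest points.

The condition $y_n\in B$ is automatic if all values of $T$ lie in $B$. Some restriction of this kind is needed even on the line: for $Tx=\{c,x+1\}$, the selections $y_n=x_n+1$ reveal nothing about the only fixed point $c$.

Our main result, Theorem 3.2, gives a geometric condition under which a uniformly convex space has no convergent method. Theorem 3.6 constructs a convergent method under a different condition, which holds in Hilbert spaces and in smooth strictly convex planes. Together they show the following.

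- The space $L^p(\mu)$, $1<p<\infty$, has a convergent method if and only if $p=2$ or $\dim L^p(\mu)\le2$.
- For uniformly convex $X$, the space $X\oplus_2\mathbb R$ has a convergent method if and only if $X$ is a Hilbert space.

The spaces $\ell_p$, $1<p<\infty$, are the standard examples for Theorem 1.1. For $p\ne2$, no change of scheme within Definition 1.2 can remove the endpoint condition from that theorem. The obstruction is already present in dimension three, for norms arbitrarily close to the Euclidean norm.

Related work addresses different questions. Medjic [15] studies successive approximations for generic compact-valued nonexpansive mappings. Vlatakis-Gkaragkounis and Xiong [20] determine the complexity of finding approximate fixed points of set-valued contractions when nearest points are available.

Several ideas below come from elsewhere. Our use of barycenters follows the theory of minimal points and optimal sets of Beauzamy and Maurey [1]; see Durier [6] and Wu [21] for related characterizations of Hilbert spaces. Building a hard instance while the method runs is the resisting oracle technique of Nemirovsky and Yudin [17]. We think of $x$ as pursuing $y\in Tx$, as in the lion and man game [2], which is connected with fixed point theory in [12]. The use of half-spaces to force convergence was suggested by the games of Malý and Zelený [13] and of Deville and Matheron [5].

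Section 2 collects the geometric tools. Section 3 contains the two theorems, their consequences, and some open questions.

## 2. Preliminaries

From now on $X$ is uniformly convex. Let $a_1,\dots,a_m\in X$, and let $\lambda_i\ge0$ have sum one. The function
$$f(x)=\sum_{i=1}^m\lambda_i\|x-a_i\|^2$$
has a unique minimizer on $X$. We call any point obtained in this way, for some choice of weights, a *barycenter* of $\{a_1,\dots,a_m\}$.

**Lemma 2.1.** *Let $b$ be a barycenter of a finite set $A$.*

(i) *For $v\in X$ and $t\ne0$, the point $v+tb$ is a barycenter of $v+tA$.*

(ii) *For each $\eta>0$ there is $\eta'>0$ with the following property: if $\|x-b\|=\eta$, then $\|b-a\|\le\|x-a\|-\eta'$ for some $a\in A$.*

*Moreover, every point of a segment $[a_1,a_2]$ is a barycenter of $\{a_1,a_2\}$.*

*Proof.* Part (i) is clear. For (ii), put $R=\eta+\max_{a\in A}\|b-a\|$. By [22, Theorem 2] there is $\gamma>0$ such that
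$$\left\|\frac{v+v'}2\right\|^2\le\frac{\|v\|^2+\|v'\|^2}2-\gamma$$
whenever $\|v\|,\|v'\|\le R$ and $\|v-v'\|=\eta$. Hence
$$f(b)\le f\Big(\frac{x+b}2\Big)\le\frac{f(x)+f(b)}2-\gamma .$$
So $\|x-a\|^2-\|b-a\|^2\ge2\gamma$ for some $a\in A$, and $\eta'=\gamma/R$ works.

Finally, for $0\le\lambda\le1$,
$$(1-\lambda)\|x-a_1\|^2+\lambda\|x-a_2\|^2\ge\lambda(1-\lambda)(\|x-a_1\|+\|x-a_2\|)^2\ge\lambda(1-\lambda)\|a_1-a_2\|^2,$$
with equality at $x=(1-\lambda)a_1+\lambda a_2$. □

**Definition 2.2.** Let $E$ be a finite-dimensional subspace of $X$. We denote by $\mathcal Q_E$ the set of nonzero $q\in E^*$ with the following property: if $b\in E$ is a barycenter of a finite subset of $\ker q$, then $q(b)=0$. Barycenters are always taken in $X$.

For $E=X$ this set has a familiar description. The argument is of the kind used in [1].

**Proposition 2.3.** *Let $\dim X<\infty$ and $0\ne q\in X^*$. Then $q\in\mathcal Q_X$ if and only if there is a linear projection $P$ onto $\ker q$ with $\|P\|\le1$.*

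*Proof.* Put $Y=\ker q$. If $P$ exists and all $a_i$ lie in $Y$, then $f(Px)\le f(x)$ for all $x$. Hence the minimizer of $f$ lies in $Y$.

Conversely, let $q\in\mathcal Q_X$ and fix $x\notin Y$. For $a_1,\dots,a_m\in Y$, consider the convex coercive functions $f_i(y)=\|y-a_i\|^2-\|x-a_i\|^2$ on $Y$. Every convex combination of them is nonpositive at the corresponding barycenter, which lies in $Y$. By the separation theorem in $\mathbb R^m$, we have $\min_{y\in Y}\max_if_i(y)\le0$.

By compactness there is therefore $y\in Y$ with $\|y-a\|\le\|x-a\|$ for all $a\in Y$. This says that $\|h\|\le\|h+x-y\|$ for all $h\in Y$. The projection onto $Y$ along $x-y$ thus has norm at most one. □

The next lemma shows that only the functionals in $\mathcal Q_E$ limit the spreading of repeated barycenters.

**Lemma 2.4.** *Let $\Omega$ be the open unit ball of a finite-dimensional subspace $E$, and let $U\subset\Omega$ be nonempty and open in $E$. Put $V_0=U$, and let $V_{i+1}$ consist of the points of $\Omega$ that are barycenters of finite subsets of $V_i$. Then the sets $V_i$ increase, and $V=\bigcup_iV_i$ contains the interior, relative to $E$, of*
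$$W=\{x\in\Omega:\ q(x)\le\sup\nolimits_Uq\ \text{ for all }q\in\mathcal Q_E\}.$$

*Proof.* The sets increase because $a$ is the barycenter of $\{a\}$. They are open in $E$ by Lemma 2.1(i). The set $V$ contains every point of $\Omega$ that is a barycenter of a finite subset of $V$. In particular, $V$ is convex.

Translate $\Omega$ and all the sets together so that $0\in U$. Let $g$ be the Minkowski functional of $V$ on $E$. It is sublinear and Lipschitz, say with constant $L$, and $V=\{g<1\}$. It suffices to prove that $g\le1$ on $W$, since then $g<1$ on the interior of $W$.

Let $x\in\Omega$ satisfy $g(x)>1$. Choose a point $x'\in\Omega$ at which $g$ is differentiable, so close to $x$ that $L\|x-x'\|<g(x')-1$. Let $q$ be the derivative at $x'$. Then $q\le g$, $\|q\|\le L$ and $q(x')=g(x')$. Consequently
$$q(x)>1\ge\sup\nolimits_Uq .$$
It remains to show that $q\in\mathcal Q_E$, which gives $x\notin W$.

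The point $x''=x'/g(x')$ lies in $\Omega$. Also $g(x'')=q(x'')=1$, and $g$ has derivative $q$ at $x''$. Let $b\in E$ be a barycenter of a finite set $A\subset\{q<0\}$. For small $t>0$ we have $x''+tA\subset V$ and $x''+tb\in\Omega$, so $x''+tb\in V$. Then
$$1+tq(b)\le g(x''+tb)<1,$$
so $q(b)<0$.

Now let $b\in E$ be a barycenter of a finite set $A\subset\ker q$. Apply the last conclusion to the sets $\pm A-\varepsilon x''$, $\varepsilon>0$. We obtain $|q(b)|<\varepsilon$, and hence $q(b)=0$. □

The convergent method will use the following estimate.

**Lemma 2.5.** *For each $\gamma>0$ there is $L>0$ such that every linear projection $P$ on $X$ with $\|P\|\le1$ satisfies*
$$\|v-Pv\|\le\gamma\|v\|+L(\|v\|-\|Pv\|),\qquad v\in X .$$

*Proof.* We may assume that $\gamma<2$, $\|v\|=1$ and $\|v-Pv\|>\gamma$. Let $\delta$ be the modulus of convexity of $X$. Since $Pv=P\big((v+Pv)/2\big)$, we have
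$$\|Pv\|\le\|(v+Pv)/2\|\le1-\delta(\gamma).$$
Take $L=2/\delta(\gamma)$. □

## 3. Divergence and convergence results

The phenomenon behind the divergence theorem is already visible with three points.

**Example 3.1.** Let $1<p<\infty$ and $p\ne2$. Let $v_1,v_2,v_3\in L^p(\mu)$ be nonzero and disjointly supported, and let $E$ be their span. Put $\tau=2^{1/(p-1)}$, so that $\tau\ne2$, and
$$a_1=-\tau v_1+v_2+v_3,\qquad a_2=v_1-\tau v_2+v_3,\qquad a_3=v_1+v_2-\tau v_3 .$$
Then $\sum_i|a_i|^{p-1}\operatorname{sgn}a_i=0$. With weights proportional to $\|a_i\|^{p-2}$, the derivative of $f$ therefore vanishes at $0$. So $0$ is a barycenter of $\{a_1,a_2,a_3\}$, although it does not lie in the plane through these points.

It follows that every $q\in\mathcal Q_E$ vanishes at one of $v_1,v_2,v_3$. Otherwise, rescale the $v_i$ so that $q(v_i)=1$. The points $a_i-a_1$ then lie in $\ker q$, whereas their barycenter $-a_1$ satisfies $q(-a_1)=\tau-2\ne0$.

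### 3.1. Spaces in which every method fails

**Theorem 3.2.** *Let $X$ be uniformly convex. Suppose that $X$ has a finite-dimensional subspace $E$ with the following property.*

(F) *There are a compact set $M\subset E$ and a number $c$ with $0<c\le\operatorname{diam}M$ such that every $q\in\mathcal Q_E$ attains its maximum over $M$ at two points at distance at least $c$.*

*Then, for every method in $X$, there are a nonexpansive mapping $T:X\to K(X)$ with $Fix(T)\ne\emptyset$ and a run for $T$, with all $y_n\in B$, such that $(z_n)$ does not converge strongly to a fixed point of $T$.*

*Property* (F) *holds, in particular, if there are nonzero vectors $v_1,\dots,v_m\in E$, $m\ge1$, such that every $q\in\mathcal Q_E$ vanishes at one of them.*

For the last assertion, take $M=\{\sum_i\varepsilon_iv_i:\varepsilon_i\in\{0,1\}\}$ and $c=\min_i\|v_i\|$. If $q(v_i)=0$, changing $\varepsilon_i$ in one maximizer of $q$ gives another.

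We first describe the mappings used in the proof. Let $\Omega$ be the open unit ball of $E$. A *chain* is a finite or infinite sequence of *levels* $(A_n,\eta_n)$, $n\ge0$. Here $A_n\subset\Omega$ is finite and nonempty, $A_0=\{a_0\}$, and $0<\eta_n\le2^{-n}$. For $n\ge1$, each $a\in A_{n-1}$ is assigned a set $A_n(a)\subset A_n$, and we require that
$$\|x-a\|=\eta_{n-1}\quad\Longrightarrow\quad\|a-b\|\le\|x-b\|-\eta_n\ \text{ for some }b\in A_n(a). \tag{3.1}$$

Lemma 2.1(ii) lets us extend a finite chain whose last level is $n-1$. Represent each $a\in A_{n-1}$ as a barycenter of a finite set $A_n(a)\subset\Omega$. Let $A_n$ be the union of these sets, and take any sufficiently small $\eta_n$.

The *edges* of level $n\ge1$ are the oriented segments $[a,b]$ with $a\in A_{n-1}$ and $b\in A_n(a)$. The only edge of level $0$ is $[a_0,a_0]$. A pair $(x,y)\in X\times E$ is a *state of level $n$* if, for some edge $[a,b]$ of that level,
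$$y\in[a,b],\qquad\|y-b\|\le\|x-b\|-\eta_n. \tag{3.2}$$
Such a state satisfies $\|x-y\|\ge\eta_n$.

**Lemma 3.3.** *Let $(x,y)$ be a state of level $n$, and let $x'\in X$.*

(i) *If $d(x',A_m)\ge\eta_m$ for some level $m\ge n$, then there is a state $(x',y')$ of level at most $m$ with $\|y-y'\|\le\|x-x'\|$.*

(ii) *If the chain is infinite, then either there is a state $(x',y')$ with $\|y-y'\|\le\|x-x'\|$, or else $\|y-x'\|\le\|x-x'\|$ and $d(x',A_m)\to0$.*

*Proof.* Take $[a,b]$ as in (3.2). Suppose first that $\|x'-b\|\ge\eta_n$. Let $y'\in[y,b]$ satisfy
$$\|y'-b\|=\min\{\|y-b\|,\ \|x'-b\|-\eta_n\}.$$
Then $(x',y')$ is a state of level $n$. By (3.2),
$$\|y-y'\|\le\max\{0,\|x-b\|-\|x'-b\|\}\le\|x-x'\| .$$

Suppose instead that $\|x'-b\|<\eta_n$. Since $\|x-b\|\ge\eta_n$, there is $\xi\in[x,x']$ with $\|\xi-b\|=\eta_n$. Then
$$\|y-b\|\le\|x-b\|-\|\xi-b\|\le\|x-\xi\|.$$
If level $n+1$ exists, then $(\xi,b)$ is a state of that level by (3.1). We repeat the argument with this state and the same $x'$. Because $\|x-\xi\|+\|\xi-x'\|=\|x-x'\|$, the total displacement of the second coordinate never exceeds $\|x-x'\|$.

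Under the hypothesis of (i), the first case occurs at level $m$ at the latest. If the chain is infinite and the first case never occurs, we obtain points $b_m\in A_m$, $m\ge n$, with $\|x'-b_m\|<\eta_m$ and $\|y-b_m\|\le\|x-x'\|$. Letting $m\to\infty$ proves (ii). □

**Lemma 3.4.** *For an infinite chain, let $L_n$ be the union of the edges of level $n$, and put*
$$\Lambda=\bigcap_{m}\overline{\bigcup_{n\ge m}L_n},\qquad Sx=\Lambda\cup\{y:(x,y)\text{ is a state}\}.$$
*Fix $v\in X$ with $\|v\|=3$, and put $Tx=Sx\cup\{x+v,x-v\}$. Then $S$ and $T$ are nonexpansive mappings from $X$ to $K(X)$, all values of $S$ lie in $B$, and*
$$Fix(S)=Fix(T)=\Lambda\ne\emptyset .$$
*Moreover,*
$$H(Tx,Tx')\ge\min\{\|x-x'\|,2\},\qquad x,x'\in X. \tag{3.3}$$

*Proof.* All edges lie in the compact set $B\cap E$, so $\Lambda$ is nonempty and compact. The states of any one level form a closed set. A limit of points on edges whose levels tend to infinity belongs to $\Lambda$. Hence $Sx$ is a compact subset of $B\cap E$.

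Let $y\in Sx$ and $x'\in X$. If $y\in\Lambda$, then $y\in Sx'$. Otherwise Lemma 3.3(ii) gives $y'\in Sx'$ with $\|y-y'\|\le\|x-x'\|$; in its second alternative we take $y'=x'\in\Lambda$. Thus $S$ is nonexpansive, and so is $T$. No state has equal coordinates, so both fixed point sets equal $\Lambda$.

Suppose that (3.3) fails. A point of $Tx'$ nearest to $x+v$ is then at distance less than $2$, and it is not $x'+v$. It lies in $B$ or equals $x'-v$. The same reasoning applies to $x-v$, and to $x'\pm v$ with respect to $Tx$. This gives the implications
$$\|x-x'+2v\|\ge2\ \Longrightarrow\ \|x+v\|<3\ \text{ and }\ \|x'-v\|<3,$$
$$\|x-x'-2v\|\ge2\ \Longrightarrow\ \|x-v\|<3\ \text{ and }\ \|x'+v\|<3 .$$
At least one of the two norms on the left is at least $6$, because $\|4v\|=12$. The corresponding implication and the triangle inequality make that same norm smaller than $6$, a contradiction. □

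*Proof of Theorem 3.2.* After scaling, assume that $M\subset\frac12B$. Then $c\le1$. Put $\theta=c/8$. For $z\in X$ define
$$M_z=\{a\in M:\|a-z\|\ge c/2\},\qquad U_z=M_z+\theta\Omega .$$
Of two points at distance at least $c$, one is at distance at least $c/2$ from $z$. So by (F), the set $M_z$ is nonempty, and every $q\in\mathcal Q_E$ has the same maximum on $M_z$ as on $M$. Therefore
$$q(x)\le\sup\nolimits_{U_z}q\qquad\text{for all }x\in M+\theta\Omega,\ q\in\mathcal Q_E .$$
The set $M+\theta\Omega$ is an open subset of $\Omega$. By Lemma 2.4 with $U=U_z$, each of its finite subsets lies in some $V_i$. Passing from $V_i$ to $V_{i-1}$, and so on down to $V_0$, gives the first of two ways to extend a chain.

(a) If the last level of a finite chain lies in $M+\theta\Omega$ and $z\in X$, we can add finitely many levels so that the last one lies in $U_z$.

(b) If the last level lies in a relatively open set $U\subset\Omega$ and $x\in X$, we can add one level $m$ whose edges lie in $U$ and for which $d(x,A_m)\ge\eta_m$.

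For (b), put $A_m(a)=\{a+h,a-h\}$, where $h\in E$ is small and is chosen so that none of these points equals $x$. Then take $\eta_m$ small enough.

Fix a method. We build a chain while the method runs. We also maintain an open set $U\subset M+\theta\Omega$ that contains the last level. Initially $A_0=\{a_0\}\subset M$, $\eta_0=1$ and $U=M+\theta\Omega$. Fix an auxiliary state $(x_*,a_0)$ of level $0$.

At step $n$ the method chooses $x_n$. We add a level by (b), with $x=x_n$. We then apply Lemma 3.3(i) to the state $(x_{k(n)},y_{k(n)})$, or to the auxiliary state if no index is specified. This gives a state $(x_n,y_n)$, and
$$\|y_n-y_{k(n)}\|\le\|x_n-x_{k(n)}\| \tag{3.4}$$
whenever $k(n)$ is specified. We give $y_n$ to the method, which outputs $z_n$.

Call $n$ a *switching time* if $d(z_n,U)\le\theta$. At a switching time we extend the chain by (a), with $z=z_n$, and replace $U$ by $U_{z_n}$. At other times we leave $U$ unchanged.

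The result is an infinite chain. Let $S$, $T$ and $\Lambda$ be given by Lemma 3.4. Adding levels preserves all earlier states, so $y_n\in Sx_n\subset Tx_n\cap B$ for all $n$. By (3.3) and (3.4), condition (1.1) holds. We have thus produced a run for $T$ with all $y_n\in B$.

Suppose that there are only finitely many switching times. Then $U$ is eventually constant, and all edges of sufficiently high level lie in it. Hence $Fix(T)=\Lambda\subset\overline U$. It follows that $d(z_n,Fix(T))>\theta$ for all large $n$.

Suppose that there are infinitely many, and let $m<n$ be consecutive ones. Then $d(z_n,M_{z_m})\le2\theta$, so
$$\|z_n-z_m\|\ge c/2-2\theta=c/4 .$$
Hence $(z_n)$ is not a Cauchy sequence. In neither case does it converge to a fixed point of $T$. □

**Remark 3.5.** The points $x\pm v$ serve only to obtain the exact rule (1.1). If selections are required to satisfy its consequence (3.4) instead, the counterexample can be taken to be $S$, whose values all lie in the compact set $B\cap E$.

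Under (3.4), the same selections are admissible for the nonexpansive mapping $x\mapsto\operatorname{conv}Sx$. Apply the theorem to a method with $z_n=x_n$. If $x_n\to z$ and $x_n-y_n\to0$, then $z\in Sz$, which is impossible. So, under (F) and with the rule (3.4), no method can guarantee both strong convergence of $(x_n)$ and $x_n-y_n\to0$, even for mappings with compact convex values in $B$.

### 3.2. A convergent method

**Theorem 3.6.** *Let $X$ be uniformly convex. Suppose that there are an equivalent uniformly convex norm $N$ and a nonempty open cone $\Gamma\subset X\setminus\{0\}$, not necessarily convex, with the following property.*

(P) *For each $w\in\Gamma$ there is $q\in X^*$ with $q\le N$ and $q(w)=N(w)$ such that the projection $Pv=v-\dfrac{q(v)}{q(w)}\,w$ satisfies $\|P\|\le1$ in the original norm.*

*Then $X$ has a convergent method, in which $k(n)=n-1$ for all $n\ge1$.*

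Throughout this subsection $T:X\to K(X)$ is nonexpansive and all selected points lie in $B$. A *move* from a pair $(x,y)$ with $y\in Tx$ is one step of the method: we choose $x'$ and receive $y'\in Tx'$ with $\|y'-y\|\le\|x'-x\|$.

The next lemma makes the residual $y-x$ small, and prescribes its direction approximately, without leaving a given half-space.

**Lemma 3.7.** *Let $(x,y)$ be the current pair. Suppose that $w=y-x\in\Gamma$, and take $q$ as in* (P). *Let $u\in X$ and $0<\varepsilon\le1$. There is a procedure, independent of $T$, that produces in finitely many moves a pair $(x',y')$ and a number $t>0$ with*
$$q(x')\ge q(x),\qquad\|y'-x'\|\le\varepsilon,\qquad\left\|\frac{y'-x'}t-(x'-u)\right\|\le\varepsilon. \tag{3.5}$$

*Proof.* Put $e=w/\|w\|$ and $\ell=q/q(e)$. Then $v=Pv+\ell(v)e$ for all $v$, so $|\ell(v)|=\|v-Pv\|\le2\|v\|$. Put $R=1+\|x-u\|$ and $\gamma=\|w\|/(8R)$, and take $L$ from Lemma 2.5. Choose $t>0$ and $h>0$ so that
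$$t\le\frac{\varepsilon}{4+2\|u\|},\qquad (L+2)tR\le\frac{\|w\|}8,\qquad h=\frac{\varepsilon t^2}{16}.$$
Let $\kappa=1/(1+t)$. For the current pair $(\xi,\zeta)$, write
$$r=\kappa(\zeta+tu)-\xi=\kappa\big(\zeta-\xi-t(\xi-u)\big).$$
A move that adds $s$ to $\xi$ replaces $r$ by $r-s+v$, where $\|v\|\le\kappa\|s\|$.

A *correction phase* repeats the move $s=Pr$ as long as $\|Pr\|>h$. Let $r_0,r_1,\dots$ be the residuals in such a phase, and $v_0,v_1,\dots$ the corresponding vectors $v$. Then
$$Pr_{i+1}=Pv_i,\qquad\ell(r_{i+1})=\ell(r_i)+\ell(v_i),\qquad\|v_i\|\le\kappa\|Pr_i\| .$$
Thus the phase is finite and leaves $\ell(\xi)$ unchanged. Summing a geometric series and a telescoping series, we also get
$$\sum_i\|v_i\|\le\frac{\|Pr_0\|}t,\qquad\sum_i(\|v_i\|-\|Pv_i\|)\le\|Pr_0\|. \tag{3.6}$$

The procedure is as follows. Perform a correction phase. If $\ell(r)\le0$, stop. Otherwise make the *forward move* $s=he$ and repeat.

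Each forward move increases $\ell(\xi)$ by $h$. It is made only when $\ell(\xi)<\kappa\,\ell(\zeta+tu)\le2(1+\|u\|)$. Hence the procedure stops, and the first inequality in (3.5) holds.

We next show that at least one forward move is made. Initially $\|Pr\|\le tR$ and $\ell(r)\ge\|w\|/2-2tR$. By Lemma 2.5 and (3.6), the first correction phase changes $\ell(r)$ by at most $\gamma R+LtR$. It therefore ends with $\ell(r)\ge\|w\|/4>0$.

Just before the last forward move we have $\ell(r)>0$ and $\|Pr\|\le h$. Just after it, $\ell(r)>-3h$ and $\|Pr\|\le2h$. By (3.6), the final correction phase changes $\ell(r)$ by at most $4h/t$. At the final pair $(x',y')$ we thus have
$$-3h-4h/t\le\ell(r)\le0,\qquad\|Pr\|\le h .$$
So $\|r\|\le8h/t$, and $\|r\|/(\kappa t)\le16h/t^2=\varepsilon$. This is the third inequality in (3.5).

Since $\|x'\|\le1+\|y'-x'\|$, the third inequality gives $\|y'-x'\|\le t(\|y'-x'\|+2+\|u\|)$. As $t\le1/2$, it follows that $\|y'-x'\|\le2t(2+\|u\|)\le\varepsilon$. □

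*Proof of Theorem 3.6.* After scaling $N$, assume that $N\le\|\cdot\|$. Choose $e_0$ with $e_0+3B\subset\Gamma$, and put $u_0=-e_0$. The method first evaluates $T$ at $\bar x_0=u_0$ and receives $\bar y_0$. Note that $\bar y_0-\bar x_0\in\Gamma$.

The method maintains a list of *anchors* $u_0,\dots,u_k$, where initially $k=0$. Each anchor $u_j$ with $j\ge1$ has a *base point* $b_j$, and $u_j=2u_{j-1}-b_j$. Round $n=1,2,\dots$ has two parts.

1. Apply Lemma 3.7 to $(\bar x_{n-1},\bar y_{n-1})$, with the last anchor $u=u_k$ and with $\varepsilon=2^{-n-1}$. Call the resulting pair $(\bar x_n,\bar y_n)$.
2. If $k=0$ or $N(\bar x_n-b_k)\le2^{-k}$, append the anchor $u_{k+1}=2u_k-\bar x_n$, with base point $b_{k+1}=\bar x_n$. Otherwise delete $u_k$ and $b_k$.

At each step the output is the last base point in the list, or $0$ if there is none.

We first check that Lemma 3.7 always applies. For $n\ge1$ we have $\|\bar x_n\|\le2$. So all base points have norm at most $2$, and $\|u_k+2^ke_0\|\le2(2^k-1)$. By (3.5), a positive multiple of $\bar y_n-\bar x_n$ lies within $3\cdot2^k$ of $2^ke_0$. Hence $\bar y_n-\bar x_n\in\Gamma$.

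Let $q_n$ be the functional chosen in (P) for $\bar y_n-\bar x_n$, and put
$$\phi_n(u)=q_n(\bar x_n-u),\qquad u\in X .$$
Thus $\phi_n(u)\le N(\bar x_n-u)$. If round $n$ uses the anchor $u$, the third and first inequalities in (3.5) give
$$\phi_n(u)\ge N(\bar x_n-u)-2^{-n}\ge q_{n-1}(\bar x_n-u)-2^{-n}\ge\phi_{n-1}(u)-2^{-n}. \tag{3.7}$$

Suppose that this round appends $u'=2u-b$, where $b=\bar x_n$, and put $\rho=N(b-u)$. For every $m$,
$$\phi_m(u')-\phi_m(u)=q_m(b-u)\le\rho. \tag{3.8}$$
For $m=n$ the left side equals $\phi_n(u)$, which is at least $\rho-2^{-n}$. Therefore
$$\phi_m(u)-\phi_n(u)\ge\phi_m(u')-\phi_n(u')-2^{-n}. \tag{3.9}$$

*Claim 1. Let $m>n$. If an anchor $u$ is used in round $n+1$ and is not deleted before round $m$, then*
$$\phi_m(u)\ge\phi_n(u)-2\sum_{i=n+1}^m2^{-i}. \tag{3.10}$$

We use induction on $m-n$. For $m=n+1$, apply (3.7). If $m>n+1$, then round $n+1$ appends an anchor $u'$. Let $l$ be the round that deletes $u'$ if this round is at most $m$, and let $l=m$ otherwise. The induction hypothesis applies to $u'$ between $n+1$ and $l$. Combined with (3.7) and (3.9) for round $n+1$, it gives (3.10) with $l$ in place of $m$. If $l<m$, then $u$ is used in round $l+1$, and we apply the induction hypothesis to $u$ between $l$ and $m$. This proves the claim.

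Call an entry of the list *permanent* if it is never deleted. The anchor $u_0$ is permanent.

*Claim 2. Every permanent anchor $u=u_k$ is eventually followed by a permanent anchor.*

Every round that uses $u$ appends an anchor, since $u$ is not deleted. Suppose that all these anchors are deleted. We obtain infinitely many pairs $n<m$ such that round $n$ appends $u'=2u-b$, with $b=\bar x_n$, and round $m$ deletes it. The next pair begins at $m+1$. By the rule for deletion,
$$N(\bar x_m-b)>2^{-k-1}. \tag{3.11}$$

The numbers $\phi_i(u)$, $i\geq1$, are at most $2+\|u\|$. By (3.7), the losses in $\phi_i(u)$ between consecutive pairs are summable. Consequently, along a subsequence of the pairs,
$$\phi_m(u)\le\phi_n(u)+o(1)\le\rho+o(1),$$
where $\rho=N(b-u)\le2+\|u\|$ depends on the pair. On the other hand, $\phi_n(u')=2\phi_n(u)\ge2\rho-2^{1-n}$, so Claim 1 gives $\phi_m(u')\ge2\rho-2^{2-n}$. With (3.8), these estimates yield
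$$\phi_m(u')=2\rho+o(1),\qquad q_m(b-u)=\rho+o(1).$$

Put $\alpha=\bar x_m-u'$ and $\beta=b-u'=2(b-u)$. Round $m$ uses $u'$, so (3.7) gives $N(\alpha)=2\rho+o(1)$. Also $N(\beta)=2\rho$, and
$$N(\alpha+\beta)\ge q_m(\alpha+\beta)=4\rho+o(1).$$
Since $\rho$ is bounded and $N$ is uniformly convex, $N(\alpha-\beta)\to0$. But $\alpha-\beta=\bar x_m-b$, which contradicts (3.11). Claim 2 is proved.

Thus there are permanent base points $b_1,b_2,\dots$. Consecutive base points in the list always satisfy $N(b_{j+1}-b_j)\le2^{-j}$. So the permanent ones converge to some $z\in X$. Once the permanent point $b_k$ has been appended, all outputs lie within $N$-distance $2^{1-k}$ of it. Hence the outputs converge to $z$.

Finally, $b_k=\bar x_n$ for some $n\ge k$, so $d(b_k,Tb_k)\le2^{-k}$ by (3.5). Therefore
$$d(z,Tz)\le2\|z-b_k\|+2^{-k}\to0,$$
and $z\in Tz$. □

**Corollary 3.8.** *Each of the following spaces has a convergent method:*

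(i) *every Hilbert space;*

(ii) *every smooth strictly convex space of dimension two;*

(iii) *every Hilbert space $(X,|\cdot|)$ renormed by*
$$\|v\|=\max\Big\{|v|,\ \big(\tfrac12|v|^2+\langle v,e\rangle^2\big)^{1/2}\Big\},\qquad |e|=1 .$$

*Proof.* In (i), take $N=\|\cdot\|$, $\Gamma=X\setminus\{0\}$, and orthogonal projections.

In (ii), take $\Gamma=X\setminus\{0\}$ and the antinorm $N(v)=\max_{\|h\|=1}\det(v,h)$; see [14]. It is linearly isometric to the dual norm. So it is strictly convex, and hence uniformly convex. Given $w\ne0$, choose a unit vector $h$ with $\det(w,h)=N(w)$, and put $q=\det(\cdot,h)$. For every real $s$,
$$N(w)=\det(w,h+sw)\le N(w)\|h+sw\| .$$
Thus the projection onto $\ker q=\mathbb Rh$ along $w$ has norm one.

In (iii), the norm is uniformly convex, being the maximum of two equivalent Hilbert norms. Take $N=|\cdot|$ and $\Gamma=\{w\ne0:\big|w/|w|-e\big|<1/2\}$. If $w\in\Gamma$ and $h\perp w$, then $|\langle h,e\rangle|\le|h|/2$, so $\|h\|=|h|$. The orthogonal projection onto $w^\perp$ therefore satisfies $\|Pv\|=|Pv|\le|v|\le\|v\|$. □

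The norm in (iii) is not induced by an inner product when $\dim X\ge2$. So convergent methods exist in some non-Hilbert spaces of every such dimension.

### 3.3. Consequences

**Corollary 3.9.** *Let $1<p<\infty$. The space $L^p(\mu)$ has a convergent method if and only if $p=2$ or $\dim L^p(\mu)\le2$.*

*Proof.* Sufficiency follows from Corollary 3.8. If the dimension is at least three, the space contains three nonzero disjointly supported functions. For $p\ne2$, Example 3.1 and Theorem 3.2 then apply. □

**Corollary 3.10.** *Let $X$ be uniformly convex. The space $X\oplus_2\mathbb R$ has a convergent method if and only if $X$ is a Hilbert space.*

*Proof.* Sufficiency follows from Corollary 3.8(i). Suppose that $X$ is not a Hilbert space. Then it has a non-Euclidean two-dimensional subspace $Y$.

There are $a_1,a_2,a_3\in Y$ with sum zero whose barycenter $b$, for equal weights, is not zero. This is a known type of characterization (compare [6, 21]), and the proof is short. If no such points existed, the gradient $G$ of $\|\cdot\|^2$ on $Y$ would satisfy $G(a+a')=G(a)+G(a')$ for almost all $(a,a')$. Integrating in $a'$ against a smooth compactly supported density shows that $G$ agrees almost everywhere with a continuous mapping. That mapping is additive, hence linear. So $\|\cdot\|^2$ would be a quadratic form on $Y$.

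The space $X\oplus_2\mathbb R$ is uniformly convex, and its barycenters are computed separately in the two coordinates. Put $E=(Y+\mathbb Rb)\oplus\mathbb R$, and let $q\in\mathcal Q_E$. If $q(0,1)\ne0$, then the points
$$\big(a_i,\,-q(a_i,0)/q(0,1)\big),\qquad i=1,2,3,$$
lie in $\ker q$ and have the barycenter $(b,0)\in E$. So $q$ vanishes at $(0,1)$ or at $(b,0)$, and Theorem 3.2 applies. □

**Corollary 3.11.** *A finite-dimensional strictly convex space has no convergent method if no hyperplane through the origin is the range of a linear projection of norm at most one. In particular, for $n\ge3$, the norms on $\mathbb R^n$ that admit a convergent method form a set of the first Baire category.*

*Proof.* By Proposition 2.3, $\mathcal Q_X=\emptyset$, so (F) holds with $E=X$. For $n\ge3$, the norms with no such hyperplane contain a dense open set, by Bosznay and Garay [3]. The strictly convex norms form a residual set, by Klee [8]. □

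### 3.4. Open questions

(i) Theorems 3.2 and 3.6 do not classify all uniformly convex spaces. Does a finite-dimensional strictly convex space $X$ have a convergent method whenever (F) fails for $E=X$?

(ii) Theorem 3.2 uses the freedom of selection left by (1.1). Is there a convergent method in $\ell_p^3$, $1<p<\infty$, $p\ne2$, if $k(n)=n-1$ and $y_n$ must be a point of $Tx_n$ nearest to $y_{n-1}$?
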